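# Submodular Multi-Agent Policy Gradient with Communicating Agents: Difference Returns Succeed Where Exact Gradients Fail

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper analyzes policy gradient with difference returns for long-horizon submodular task allocation when agents react to one another. Such reactions make the estimator biased, and we show that the bias can protect the team. For exploring agents with independent local dynamics, every stationary point of the difference-return update attains $1/2-\epsilon$ of the centralized optimum, up to a loss proportional to the information exchanged in an episode. The channel is arbitrary, and the loss per bit does not depend on the number of agents. A finite-time version holds for the stochastic algorithm, even if the channel and a neural component of the logits are retrained arbitrarily between episodes. A rank-weighted credit raises the ratio to $1-1/e-\epsilon$. In contrast, one broadcast bit can hold the exact policy gradient at an arbitrarily small fraction of the optimum forever, starting from the uniform policy. A second construction shows that our loss per bit at stationary points has the right order. The main tool is a first-order submodular inequality for correlated joint actions.

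## 1 Introduction

Teams of robots that cover a region or track targets earn a submodular utility at every round, and each robot's actions determine where it can be later. Liu et al. [1] proposed SubMAPG for such problems. It weights each agent's score function by a *difference return*, the sum of the agent's present and future marginal contributions. In their experiments, policies that observe their neighbors learn much better from this signal than from the team reward.

The analysis in [1] does not reach this algorithm. It proves unbiasedness for one stage and a $1/2$ guarantee for a surrogate that updates action marginals directly. Its long-horizon bound contains an occupancy-mismatch term that can be as large as the optimum, and guarantees for neural policies are left open.

The obstacle is that teammates react. An agent's action changes what the others do later, and the difference return omits most of the resulting change in team utility. The update is then no longer the gradient of the team objective, and the joint action no longer has a product distribution. This leads to the question studied here:

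*When agents react to each other, what do difference returns guarantee over a long horizon, and would an unbiased gradient do better?*

An answer must overcome three difficulties. First, the first-order inequalities behind submodular gradient methods assume independent actions. Second, little communication does not imply little influence. A single parity bit makes every agent pivotal, and under a utility such as $\min\{|A\cap S|,k\}$ one agent can change the difference rewards of all the others. Third, the update follows no potential, so ascent arguments do not apply.

We compare the true process with a decoupled one in relative entropy, and we bound difference rewards from below by a telescoping sum that survives this comparison. Our contributions are as follows.

1. **Long-horizon guarantees under communication.** Stationary points of the difference-return update attain $1/2-O(\epsilon)$ of the centralized optimum, minus a term linear in the information exchanged (Theorem 1). There is no occupancy-mismatch term and no dependence on the team size $n$. We also prove a finite-time bound (Theorem 2) and a bound for general parametrizations (Corollary 2). Ranked credits replace $1/2$ by $1-1/e$ in each. When the optimum is of order $n$, any protocol with $o(n)$ bits is asymptotically harmless.

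2. **Separation from exact gradients.** With one broadcast bit, exact projected, softmax and natural policy gradient can all remain at an arbitrarily small fraction of the optimum (Theorem 3). The benefit of difference returns therefore goes beyond variance reduction.

3. **Tightness.** For fixed horizon and accuracy, the information term in Theorem 1 is optimal up to a constant for difference credits (Theorem 4).

**Related work.**
*Submodular RL and MARL.* For independent local dynamics, Chen et al. [3] obtain $1/2$ of the centralized optimum by optimizing agents one after another. Zolfimoselo et al. [4] extend this to trajectory rewards, and Zhang et al. [5] bound the price of anarchy. These results use local policies that do not react to teammates. The follow-up [2] to [1] analyzes a stagewise mirror update and retains a gap between stagewise and global optima. To our knowledge, no approximation guarantee was known for difference returns with reacting agents. The ratio $1/2$ for equilibria and stationary points is due to [6, 7]. The weights in our ranked credit come from non-oblivious search [8, 9].

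*Credit assignment in cooperative MARL.* Difference rewards [11] and counterfactual baselines [12] are designed to preserve the team gradient. Castellini et al. [13] likewise interpret a difference return as the subtraction of an unbiased baseline. That interpretation requires the subtracted terms to be unaffected by the agent's action, which fails when teammates react. Suboptimal stationary points are familiar in general team problems; see, e.g., [14]. Theorem 3 produces arbitrarily bad outcomes in a class where the biased update has a constant ratio.

*Information and influence.* Anti-folk theorems show that noisy or low-capacity monitoring limits punishment in large repeated games [15–17]. They rely on noise to make individual influence small, whereas our channel may be noiseless. We borrow the control of adaptive bias by mutual information from [18], paired ghost samples from [19], and a Hellinger change of measure of the kind used in [20]. Online gradient ascent [21], occupancy parametrization [22] and compatible approximation error [23] are standard. The main new step is Lemma 3.

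## 2 Problem Formulation: Submodular Coordination with Communication

All state, action, scenario and signal spaces are finite. Logarithms are natural.

**Agents, states, and actions.** An episode has $n$ agents and $T$ rounds. A random *scenario* $\omega$ describes everything exogenous, such as target trajectories. Agent $i$ has a local state $s_{i,t}$ and chooses a feasible action $a_{i,t}$. Its state evolves as
$$s_{i,1}\sim\nu_i,\qquad s_{i,t+1}\sim P_{i,t}(\cdot\mid s_{i,t},a_{i,t}),$$
with randomness independent of everything else. Thus the dynamics are decoupled, as in [3–5] and in the experiments of [1]. An absent agent in an open system occupies a state that contributes no utility.

Let $r_{i,t}(s)$ be the largest probability with which agent $i$ can reach $s$ at round $t$. We discard states with $r_{i,t}(s)=0$. Let $d$ bound the number of triples $(t,s,a)$ of any one agent.

**Communication and observations.** Let $\mathcal H_t$ consist of $\omega$, all local states up to round $t$, and all earlier actions and broadcasts. Before acting, the team receives a *broadcast* $z_t\sim\Lambda_t(\cdot\mid\mathcal H_t)$ from an arbitrary channel $\Lambda$.

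The *view* $h_{i,t}$ of agent $i$ is a fixed function of $(\omega,z_1,\dots,z_t)$ that determines $h_{i,t-1}$. Its *observation* $o_{i,t}$ is any function of $(\mathcal H_t,z_t)$ that determines $(s_{i,t},h_{i,t})$. The observation may include private messages and the states of neighbors. Given their observations, agents draw $a_{i,t}\sim\pi^i(\cdot\mid o_{i,t})$ independently.

**Submodular utilities.** Put $e_{i,t}=(i,s_{i,t},a_{i,t})$ and $A_t=\{e_{i,t}:i\in[n]\}$. The stage utility $F_t(\cdot\,;\omega)$ is a normalized, monotone, submodular function on sets of such triples, with singleton values at most $B$. We suppress $\omega$ and write $F_t(S\mid Z)=F_t(S\cup Z)-F_t(Z)$. The objective is
$$J(\pi)=\sum_{t=1}^T J_t(\pi),\qquad J_t(\pi)=\mathbb E\,F_t(A_t).$$

**Benchmarks.** Let $\mathcal Q$ be the polytope of nonnegative tables $q_{i,t}(s,a\mid h)$ whose state marginals $q_{i,t}(s\mid h)=\sum_a q_{i,t}(s,a\mid h)$ satisfy
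$$q_{i,1}(s\mid h)=\nu_i(s),\qquad q_{i,t+1}(s\mid h)=\sum_{s',a'}q_{i,t}(s',a'\mid h^-)\,P_{i,t}(s\mid s',a'). \tag{1}$$
Here $h^-$ is the view preceding $h$. Along any sequence of views, such a table is the occupancy measure of a local policy. In particular, $q_{i,t}(s,a\mid h)\le r_{i,t}(s)$.

**Definition 1 (Comparator).** A comparator consists of a table $q^\circ\in\mathcal Q$ and, for every $t$ and $(\omega,z_1,\dots,z_t)$, a law of a set $O_t=\{e^\circ_{i,t}:i\in[n]\}$ with marginals $q^\circ_{i,t}(\cdot\mid h_{i,t})$. The elements of $O_t$ may be arbitrarily correlated. Its value is $J^\circ(\pi)=\sum_tJ_t^\circ(\pi)$, where $J_t^\circ(\pi)=\mathbb E\,F_t(O_t)$ and the scenario and broadcasts are generated under $\pi$.

Let $J^\star$ be the optimal value of a centralized controller that sees all local states and actions, together with the scenario information common to all views. Its marginals given $\omega$ satisfy (1), so it is a comparator with $J^\circ(\pi)=J^\star$ for every $\pi$. When all agents observe the environment, $J^\star$ is the optimum of the fully observed joint problem. When part of $\omega$ is hidden, other comparators can also use what the broadcast reveals about it.

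**Problem 1.** Determine what fraction of $J^\star$, and more generally of $J^\circ$, is guaranteed by policy gradient with difference returns.

## 3 Information Cost of Communication

This section measures how far a communicating team is from an independent one. Proofs are in Appendix B. Throughout, $\epsilon\in(0,1/4]$ and $C\ge d/\epsilon$ are fixed.

### 3.1 Definition and Key Properties

We rescale tables as $\theta_{i,t}(s,a\mid h)=q_{i,t}(s,a\mid h)/r_{i,t}(s)$ and impose an exploration floor:
$$\mathcal Q_C=\{q\in\mathcal Q: q\ge r/C\},\qquad \Theta=\{q/r:q\in\mathcal Q_C\}\subseteq[1/C,1]^N.$$
Here $N$ is the total number of table entries. If $q\in\mathcal Q_C$, then $q'\le Cq$ for every $q'\in\mathcal Q$.

For each triple $(t,s,a)$ of an agent, take a local policy that reaches $s$ at round $t$ with maximal probability and then plays $a$. Averaging their occupancies gives $q^{\rm ex}\in\mathcal Q$ with $q^{\rm ex}\ge r/d$. Hence
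$$q'_\epsilon\triangleq(1-\epsilon)q'+\epsilon q^{\rm ex}\in\mathcal Q_C\qquad\text{for every }q'\in\mathcal Q. \tag{2}$$

Policies are masked softmax distributions over the feasible actions:
$$\pi^i(a\mid o_{i,t})\ \propto\ \exp\big(\log\theta_{i,t}(s_{i,t},a\mid h_{i,t})+\phi_{i,t}(a,o_{i,t})\big),\qquad\theta\in\Theta. \tag{3}$$
The function $\phi$ is arbitrary; for example, it may be a message-passing network. We write $\bar\pi^i(\cdot\mid s,h)$ for the policy with $\phi=0$.

**Definition 2 (Information Cost).**
$$\kappa(\pi)=\sum_t I(z_t;\mathcal H_t\mid\omega,z_1,\dots,z_{t-1})+\sum_{i,t}\mathbb E\,\mathrm{KL}\big(\pi^i(\cdot\mid o_{i,t})\,\big\|\,\bar\pi^i(\cdot\mid s_{i,t},h_{i,t})\big).$$

If the broadcasts of an episode contain $b$ bits, the first sum is at most $b\log2$, however many agents listen and however strongly their tables react. Broadcasts that depend only on the scenario are free. The second sum charges everything done through $\phi$.

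Let $\mathbb P$ be the law of an episode and put $\xi=(\omega,z_1,\dots,z_T)$. Unmarked expectations are under $\mathbb P$.

**Lemma 1 (Decoupling).** There is a law $\mathbb Q$ with $\mathrm{KL}(\mathbb P\|\mathbb Q)=\kappa(\pi)$ under which, given $\xi$, the agents are independent Markov chains that follow $\bar\pi$, and $e_{i,t}$ has law $q_{i,t}(\cdot\mid h_{i,t})$.

### 3.2 Transfer of Conditional Means

The next lemma lets us compute conditional means under $\mathbb Q$ and then average them under $\mathbb P$. The error does not grow with the number of terms.

**Lemma 2 (Transfer).** Suppose $\mathrm{KL}(\mathbb P\|\mathbb Q)\le\kappa$. Let $X_1,\dots,X_n\in[0,L]$ be adapted to a filtration $\mathcal G_0\subseteq\dots\subseteq\mathcal G_n$, and put $M_j=\mathbb E_{\mathbb Q}[X_j\mid\mathcal G_{j-1}]$. Then
$$\Big|\big(\mathbb E_{\mathbb P}\textstyle\sum_jX_j\big)^{1/2}-\big(\mathbb E_{\mathbb P}\sum_jM_j\big)^{1/2}\Big|\le\sqrt{L\kappa}.$$

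## 4 Policy Gradient as Submodular Optimization over Correlated Actions

We now state the algorithm and two inequalities that relate its mean update to the comparator. Proofs are in Appendix C.

### 4.1 Credits and Returns

We consider two credits. The *difference credit* of [1] is
$$c_{i,t}=F_t\big(e_{i,t}\mid A_t\setminus\{e_{i,t}\}\big),\qquad\text{with constants }(\alpha,\beta)=(1/2,\,2).$$
For the *ranked credit*, the trainer draws independent uniform ranks $\zeta_i\in[0,1]$ after the episode and sets
$$c_{i,t}=\exp(\zeta_i-1)\,F_t\big(e_{i,t}\mid\{e_{j,t}:\zeta_j<\zeta_i\}\big),\qquad\text{with constants }(\alpha,\beta)=(1-1/e,\,1).$$
Both need $O(n)$ utility evaluations per round, and both satisfy
$$0\le c_{i,t}\le B,\qquad \textstyle\sum_ic_{i,t}\le F_t(A_t). \tag{4}$$

The estimator is that of [1], without a baseline and with $\phi$ held fixed in the derivative:
$$\hat g=\sum_{i,t}\nabla_\theta\log\pi^i(a_{i,t}\mid o_{i,t})\,\Psi_{i,t},\qquad\Psi_{i,t}=\sum_{\ell=t}^Tc_{i,\ell}. \tag{5}$$

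> **Algorithm 1: Projected SubMAPG with communication**
>
> **Input:** $\theta_1\in\Theta$, step size $\eta$, number of episodes $K$.
>
> **For** $k=1,\dots,K$:
> 1. Choose the network $\phi_k$ and the channel for episode $k$ by any rule based on past episodes.
> 2. Run one episode with the policy $\pi_k$ given by (3).
> 3. Compute the credits and the estimator $\hat g_k$ in (5).
> 4. Set $\theta_{k+1}=\Pi_\Theta(\theta_k+\eta\hat g_k)$.

### 4.2 First-Order Inequalities

Fix a policy (3) with table $q\in\mathcal Q_C$. For $q'\in\mathcal Q$, define
$$\rho_{i,t}(a)=\frac{q'_{i,t}(s_{i,t},a\mid h_{i,t})}{q_{i,t}(s_{i,t},a\mid h_{i,t})}\in[0,C],\qquad\rho_{i,t}=\rho_{i,t}(a_{i,t}).$$
Differentiating (3) gives the mean update in the direction of $\theta'=q'/r$:
$$\Gamma(q')\triangleq\langle\mathbb E\hat g,\theta'-\theta\rangle=\mathbb E\sum_{i,t}u_{i,t}(q')\,\Psi_{i,t},\qquad u_{i,t}(q')=\rho_{i,t}-\sum_a\pi^i(a\mid o_{i,t})\rho_{i,t}(a). \tag{6}$$

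The reweighted credits are
$$W_t(q')=\mathbb E\sum_i\rho_{i,t}c_{i,t},\qquad W(q')=\sum_tW_t(q').$$
They are linear and nonnegative in $q'$. Put $V_t=W_t(q)$, $V=W(q)$ and $W^{\max}=\max_{q'\in\mathcal Q}W(q')$. By (4), $V_t\le J_t$ and $W^{\max}\le CJ$.

**Lemma 3 (Correlated First-Order Inequality).** For either credit, every comparator and every round $t$,
$$\beta(\alpha J_t^\circ-J_t)\le W_t(q^\circ)-V_t+4\epsilon(J^\circ_t+J_t)+\frac{6CB\kappa}{\epsilon}.$$

For independent agents and difference credits, $W_t(q^\circ)-V_t$ is a directional derivative of the partition multilinear extension of [1]. With communication it has no such meaning, because $\rho_{i,t}$ can be correlated with the behavior of the teammates. The proof pairs each agent with a ghost sample and removes the ghosts one at a time. The resulting marginal gains lie below the difference rewards, and their conditioning sets are known before the agent's own sample is identified. This is the form that Lemma 2 requires.

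**Lemma 4 (From Stages to Returns).** For every $q'\in\mathcal Q$ and $\delta\in(0,1]$,
$$\Gamma(q')\ge W(q')-V-4\delta T\,W^{\max}-\frac{5T^2CB\kappa}{\delta}.$$

## 5 Main Results: Performance Guarantees

Every result in this section holds for both credits and for every comparator. In particular, one may take $J^\circ=J^\star$. Proofs are in Appendix D.

### 5.1 Approximation Guarantee at Stationary Points

A policy (3) is *stationary* if $\Gamma(q')\le0$ for all $q'\in\mathcal Q_C$. Equivalently, its table is a fixed point of $\theta\mapsto\Pi_\Theta(\theta+\eta\,\mathbb E\hat g)$. For every fixed network and channel, such a point exists by Brouwer's theorem.

**Theorem 1 (Stationary Points).** Every stationary policy satisfies
$$J(\pi)\ge(\alpha-12\epsilon)\,J^\circ(\pi)-\frac{46\,T^3CB}{\epsilon}\,\kappa(\pi).$$

Each nat of communication thus costs at most a fixed multiple of one agent's largest contribution, whatever the size of the team.

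### 5.2 Finite-Time Analysis

The iterates need not converge, since the update follows no potential. Their average performance is still controlled. Let $\bar J$, $\bar J^\circ$ and $\bar\kappa$ be the expected averages of $J(\pi_k)$, $J^\circ(\pi_k)$ and $\kappa(\pi_k)$ over $k\in[K]$.

**Theorem 2 (Finite-Time Guarantee).** With $\eta=\epsilon/(T^2C^2B)$, Algorithm 1 satisfies, for every fixed comparator,
$$\bar J\ge(\alpha-12\epsilon)\,\bar J^\circ-\frac{33\,T^3C^2B}{\epsilon}\Big(\bar\kappa+\frac NK\Big).$$
The same bound holds if $\hat g_k$ is replaced by its conditional mean.

**Corollary 1 (Large Teams).** Fix $T,d,B,\epsilon$ and $C$. Suppose that $J^\star=\Omega(n)$, that each agent has $O(1)$ possible views, and that $\kappa(\pi_k)=o(n)$ uniformly. Then a number of episodes independent of $n$ gives $\bar J\ge(\alpha-13\epsilon)J^\star$ for all large $n$.

For example, the team may be divided into cells of growing size, each receiving its own learned summary of bounded length. The ratio $1-1/e$ for ranked credits cannot be improved in polynomial time under standard complexity assumptions, because the case $T=1$ contains maximum coverage [10].

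The table need not be part of the implementation. Given any reference $q\in\mathcal Q_C$, every policy with full support has the form (3) for a suitable $\phi$. This defines $\kappa$ and $u_{i,t}$ for that policy.

**Corollary 2 (General Parametrizations).** Let $\pi_\vartheta$ be any differentiable policy with full support, such as a network shared by all agents. Let $g$ be the mean of (5) with derivatives taken in $\vartheta$. For any reference $q\in\mathcal Q_C$ and any vector $v$, put
$$\mathcal E(v)=\mathbb E\sum_{i,t}\Big(u_{i,t}(q^\circ_\epsilon)-\big\langle v,\nabla_\vartheta\log\pi^i_\vartheta(a_{i,t}\mid o_{i,t})\big\rangle\Big)^2 .$$
Then
$$J\ge(\alpha-12\epsilon)J^\circ-2\|v\|_2\|g\|_2-\frac{33\,T^3B}{\epsilon}\big(C^2\kappa+\mathcal E(v)\big).$$

**Remark 1 (Scope).** The projection in Algorithm 1 uses the local kernels, but it needs no model of the scenario, the utilities or the channel. Views have perfect recall, so $N$ can be exponential in $T$. Any dependence on information outside $(s_{i,t},h_{i,t})$ is charged to $\kappa$. The bounds are therefore vacuous for networks that use order one nats per agent. Theorem 4 shows that difference credits have no general guarantee in that regime.

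## 6 Separation and Tightness

Both constructions use weighted coverage utilities, two rounds and no hidden scenario. Proofs are in Appendix E.

**One bit defeats the exact gradient.** The exact gradient $\nabla J$ is the mean update of every unbiased estimator, including team-reward REINFORCE and counterfactual baselines with an exact critic.

**Theorem 3 (Separation).** Fix an integer $m\ge3$, a step size $\eta>0$ and $C\ge(m+2)/\epsilon$. For all large $n$ there is an instance with $n+2$ agents, $B=1$, $d=m+2$, $J^\star\ge n^{1/4}$ and a single broadcast bit, with the following property. Started from the uniform policy, each method below satisfies $J(\pi_k)\le(3/m)J^\star$ at every iteration $k$:

1. Algorithm 1 with $\phi=0$ and $\nabla_\theta J$ in place of $\hat g$;
2. exact gradient ascent on tabular softmax logits;
3. natural policy gradient, $\pi^i\leftarrow\pi^i\exp(\eta Q^i)$ followed by normalization, where $Q^i$ is the expected team return given the agent's state, view and action.

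On this instance $\kappa\le\log2$ when $\phi=0$. Theorem 2 with $K=N$ therefore gives $\bar J\ge(\alpha-12\epsilon-o(1))J^\star$. Method 1 can be run with the same policies, channel, initialization and step size as in Theorem 2. Removing the bias is then the only change, and it lowers the ratio from nearly $1/2$ to at most $3/m$.

**The information term is necessary.**

**Theorem 4 (Tightness).** For all integers $m\ge3$ and $G\ge1$ and every $C\ge2m^2$, there is an instance with $n=G(m+2)$, $B=9$ and $d=m+1$, and a policy with $\phi=0$ that is stationary for difference credits, such that
$$J^\star\ge mG,\qquad J(\pi)\le19G,\qquad\kappa(\pi)\le\frac{mG\log m}{C}.$$

For $m=76$ this gives $J(\pi)\le J^\star/4$ while $CB\kappa(\pi)\le40J^\star$, for arbitrarily large $C$ and $J^\star$. So for fixed $T=2$ and small fixed $\epsilon$, the order $CB\kappa$ in Theorem 1 cannot be reduced. As $m$ grows, both the ratio and the information per agent tend to zero, so the dependence on the exploration level $C$ is essential.

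## 7 Conclusion

Difference returns keep the classical ratio $1/2$ over a long horizon even when agents react to each other, and ranked credits keep $1-1/e$. For fixed horizon and accuracy, the guarantee for difference credits lasts until the information exchanged is of order $J^\star/(CB)$, and it can fail at that order. Exact policy gradient can lose every constant ratio with one bit. It remains open whether the finite-time bound can be made linear in $C$, and whether a similar theorem holds when agents also interact through their dynamics.

## References

[1] J. Liu, Y. Yang, L. Ballotta, F. Li, Y. Tang, R. Carli. Submodular multi-agent reinforcement learning for effective online distributed task allocation. arXiv:2605.13269, 2026.

[2] J. Liu, L. Ballotta, Y. Yang, F. Li, Y. Tang, R. Carli. Submodular policy learning for distributed task allocation in open multi-agent systems. arXiv:2608.14390, 2026.

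[3] W. Chen, C. Qian, S. Xing, Y. Zhou, V. Crawford. Multi-agent reinforcement learning with submodular reward. arXiv:2603.06810, 2026.

[4] Y. Zolfimoselo, N. Geroliminis, M. Kamgarpour. Cooperative multi-agent reinforcement learning with submodular trajectory rewards. arXiv:2611.04774, 2026.

[5] R. Zhang, Y. Zhang, R. Konda, B. Ferguson, J. Marden, N. Li. Markov games with decoupled dynamics: price of anarchy and sample complexity. CDC, 2023.

[6] A. Vetta. Nash equilibria in competitive societies, with applications to facility location, traffic routing and auctions. FOCS, 2002.

[7] H. Hassani, M. Soltanolkotabi, A. Karbasi. Gradient methods for submodular maximization. NeurIPS, 2017.

[8] Y. Filmus, J. Ward. Monotone submodular maximization over a matroid via non-oblivious local search. SIAM J. Computing, 2014.

[9] Q. Zhang, Z. Deng, Z. Chen, H. Hu, Y. Yang. Stochastic continuous submodular maximization: boosting via non-oblivious function. ICML, 2022.

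[10] U. Feige. A threshold of ln n for approximating set cover. J. ACM, 1998.

[11] D. Wolpert, K. Tumer. Optimal payoff functions for members of collectives. Advances in Complex Systems, 2001.

[12] J. Foerster, G. Farquhar, T. Afouras, N. Nardelli, S. Whiteson. Counterfactual multi-agent policy gradients. AAAI, 2018.

[13] J. Castellini, S. Devlin, F. Oliehoek, R. Savani. Difference rewards policy gradients. arXiv:2012.11258.

[14] Y. Zhang, Y. Murthy, L. Shi, A. Wierman. Finite-sample convergence in networked average reward MARL: decentralization pitfalls and entropy remedies. arXiv:2611.04072, 2026.

[15] D. Fudenberg, D. Levine, W. Pesendorfer. When are nonanonymous players negligible? J. Economic Theory, 1998.

[16] M. Pai, A. Roth, J. Ullman. An anti-folk theorem for large repeated games with imperfect monitoring. arXiv:1402.2801.

[17] T. Sugaya, A. Wolitzky. Repeated games with many players. Working paper.

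[18] D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. AISTATS, 2016.

[19] T. Steinke, L. Zakynthinou. Reasoning about generalization via conditional mutual information. COLT, 2020.

[20] D. Foster, S. Kakade, J. Qian, A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487.

[21] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

[22] A. Zimin, G. Neu. Online learning in episodic Markovian decision processes by relative entropy policy search. NeurIPS, 2013.

[23] A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods: optimality, approximation, and distribution shift. JMLR, 2021.

## Appendix A. Preliminaries

For a monotone submodular $F$, any set $S$ and any $Z\subseteq Z'$,
$$F(S\mid Z')\le F(S\mid Z),\qquad F(S)-F(Z)\le F(S\mid Z)\le\sum_{e\in S}F(e\mid Z). \tag{A.1}$$
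The first inequality and telescoping give (4).

For $a,b,c\ge0$ and $\delta\in(0,1]$, the bound $2\sqrt{bc}\le\delta b+c/\delta$ gives
$$\begin{aligned}\sqrt a\ge\sqrt b-\sqrt c\ &\Longrightarrow\ a\ge(1-\delta)b-c/\delta,\\ \sqrt a\le\sqrt b+\sqrt c\ &\Longrightarrow\ a\le(1+\delta)b+2c/\delta.\end{aligned} \tag{A.2}$$

Adjoining auxiliary variables to two laws through the same conditional kernel leaves their relative entropy unchanged. We use this for the ranks and the ghost samples.

## Appendix B. Proofs for Section 3

### B.1 Proof of Lemma 1

Define $\mathbb Q$ by changing two kinds of kernels in the episode. Draw $z_t$ from $\mathbb P(z_t\in\cdot\mid\omega,z_1,\dots,z_{t-1})$, and draw $a_{i,t}$ from $\bar\pi^i(\cdot\mid s_{i,t},h_{i,t})$. The chain rule for relative entropy gives exactly the two sums in Definition 2.

Under $\mathbb Q$, an episode has probability
$$\mathbb P(\xi)\prod_i\Big[\nu_i(s_{i,1})\prod_{t\le T}\bar\pi^i(a_{i,t}\mid s_{i,t},h_{i,t})\prod_{t<T}P_{i,t}(s_{i,t+1}\mid s_{i,t},a_{i,t})\Big].$$
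The views are functions of $\xi$, so the agents are independent Markov chains given $\xi$. Since $\bar\pi^i(a\mid s,h)=q_{i,t}(s,a\mid h)/q_{i,t}(s\mid h)$, induction on $t$ using (1) gives the stated marginals. ∎

### B.2 Proof of Lemma 2

Consider first two densities $p,p'$ and a function $X\in[0,L]$. The triangle inequality in $L^2$ gives
$$\Big(\sqrt{\mathbb E_pX}-\sqrt{\mathbb E_{p'}X}\Big)^2\le\int X\big(\sqrt p-\sqrt{p'}\big)^2\le L\,\mathrm{KL}(p\|p'). \tag{B.1}$$
The last step uses $2-2\int\sqrt{pp'}\le-2\log\int\sqrt{pp'}\le\mathrm{KL}(p\|p')$, where the second inequality is Jensen's.

Let $\kappa_j$ be the relative entropy between the conditional laws of $\mathbb P$ and $\mathbb Q$ on $\mathcal G_j$ given $\mathcal G_{j-1}$. The chain rule gives $\mathbb E_{\mathbb P}\sum_j\kappa_j\le\kappa$. Applying (B.1) conditionally and summing,
$$\mathbb E_{\mathbb P}\sum_j\Big(\sqrt{\mathbb E_{\mathbb P}[X_j\mid\mathcal G_{j-1}]}-\sqrt{M_j}\Big)^2\le L\kappa.$$
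The triangle inequality for the norm $(\mathbb E_{\mathbb P}\sum_jf_j^2)^{1/2}$ finishes the proof. ∎

## Appendix C. Proofs for Section 4

### C.1 Proof of Lemma 3 for Difference Credits

Fix $t$ and drop it from the notation. Thus $J$, $J^\circ$, $V$ and $W=W_t(q^\circ)$ are stage quantities. Given $\xi$, let
$$x_i=q_{i,t}(\cdot\mid h_{i,t}),\qquad y_i=q^\circ_{i,t}(\cdot\mid h_{i,t}),$$
so that $\rho_i=y_i(e_i)/x_i(e_i)$. Put $\gamma=1/C\le\epsilon$. Since $\gamma y_i\le x_i$, the vector $x_i'=(x_i-\gamma y_i)/(1-\gamma)$ is a probability distribution.

Extend both $\mathbb P$ and $\mathbb Q$ by the following draws, made independently given the episode.

- *Mark* agent $i$ with probability $\gamma\rho_i$. If it is marked, set $Y_i=\{e_i\}$ and draw $b_i\sim x_i'$. Otherwise set $Y_i=\emptyset$ and $b_i=e_i$.
- Draw a ghost $Y_i'$. It is empty with probability $1-\gamma$, and is otherwise a singleton with law $y_i$.
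- Draw the comparator set $O=\{e_i^\circ:i\in[n]\}$ from its law given $\xi$.

Under $\mathbb Q$ and given $\xi$,
$$\mathbb Q(Y_i=\{e\},\,b_i=b)=\gamma y_i(e)x_i'(b),\qquad\mathbb Q(Y_i=\emptyset,\,b_i=b)=(1-\gamma)x_i'(b).$$
So under $\mathbb Q$ and given $\xi$, all the variables $b_i,Y_i,Y_i'$ are independent, and $Y_i$ has the same law as $Y_i'$. Define
$$Y'=\bigcup_iY_i',\qquad D=\{b_1,\dots,b_n\}\cup\bigcup_iY_i=A\cup\{b_i:i\text{ marked}\}.$$

**Step 1: the credits control the gain of the ghosts.** Let $\mathcal G_0$ be generated by $\xi$, all the $b_i$, and all the *unordered* pairs $\{Y_i,Y_i'\}$. Let $\mathcal G_i$ additionally reveal $Y_1,\dots,Y_i$. The set
$$Z_i=\{b_1,\dots,b_n\}\cup\bigcup_{j<i}Y_j\cup\bigcup_{j>i}(Y_j\cup Y_j')$$
is $\mathcal G_{i-1}$-measurable. The variables
$$X_i=F(Y_i\mid Z_i),\qquad X_i'=F(Y_i'\mid Z_i)$$
are $\mathcal G_i$-measurable and lie in $[0,B]$. By exchangeability, they have the same $\mathbb Q$-conditional mean given $\mathcal G_{i-1}$. Two applications of Lemma 2 give
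$$\big(\mathbb E\textstyle\sum_iX_i'\big)^{1/2}\le\big(\mathbb E\sum_iX_i\big)^{1/2}+2\sqrt{B\kappa}.$$

For $j\ne i$, the element $e_j$ either equals $b_j$ or lies in $Y_j$. Hence $A\setminus\{e_i\}\subseteq Z_i$, and (A.1) gives $X_i\le\mathbf 1\{i\text{ marked}\}\,c_i$. It follows that $\mathbb E\sum_iX_i\le\gamma W$.

On the other hand, $Z_i\subseteq D\cup\bigcup_{j>i}Y_j'$. By (A.1) and telescoping, $\sum_iX_i'\ge F(Y'\mid D)$.

Put $H=\mathbb E\,F(Y'\mid D)/\gamma$. We have shown that $\sqrt W\ge\sqrt H-2\sqrt{CB\kappa}$. By (A.2),
$$W\ge(1-\epsilon)H-4CB\kappa/\epsilon. \tag{C.1}$$

**Step 2: the ghosts gain when the comparator is better.** Under $\mathbb P$ and given $\xi$, the sets $D,O,Y_1',\dots,Y_n'$ are independent. Write $Y'_{<i}=\bigcup_{j<i}Y_j'$. Then
$$H=\frac1\gamma\sum_i\mathbb E\,F(Y_i'\mid D\cup Y'_{<i})=\sum_i\mathbb E\,F(e_i^\circ\mid D\cup Y'_{<i})\ge J^\circ-\mathbb E\,F(D\cup Y'),$$
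where the inequality uses both parts of (A.1). Since $\mathbb E\,F(D\cup Y')=\mathbb E\,F(D)+\gamma H$, we get
$$H\ge\frac{J^\circ-\mathbb E\,F(D)}{1+\gamma}.$$
As $1-2\epsilon\le(1-\epsilon)/(1+\gamma)\le1$, inequality (C.1) yields
$$W\ge(1-2\epsilon)J^\circ-\mathbb E\,F(D)-4CB\kappa/\epsilon. \tag{C.2}$$

**Step 3: $D$ is worth little more than $A$.** Use a new filtration, which starts from $\xi$ and reveals $(e_i,Y_i,b_i)$ at step $i$. With $A_{<i}=\{e_1,\dots,e_{i-1}\}$, put
$$U_i=F(e_i\mid A_{<i}),\qquad U_i'=\mathbf 1\{i\text{ marked}\}\,F(b_i\mid A_{<i}).$$
Both lie in $[0,B]$. We have $\sum_iU_i=F(A)$ and, by (A.1), $\sum_iU_i'\ge F(D)-F(A)\ge0$.

Since $\gamma x_i'\le2\gamma x_i$, the $\mathbb Q$-conditional mean of $U_i'$ is at most $2\gamma$ times that of $U_i$. Applying Lemma 2 to both sequences,
$$\sqrt{\mathbb E\,F(D)-J}\le\sqrt{2\gamma}\,\big(\sqrt J+\sqrt{B\kappa}\big)+\sqrt{B\kappa}\le\sqrt{2\epsilon J}+2\sqrt{B\kappa}.$$
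Hence $\mathbb E\,F(D)\le(1+4\epsilon)J+8B\kappa$.

Substitute this into (C.2), and use $V\le J$ and $8\le2C/\epsilon$. The result is
$$W-V\ge(1-2\epsilon)J^\circ-(2+4\epsilon)J-6CB\kappa/\epsilon,$$
which implies the lemma with $(\alpha,\beta)=(1/2,2)$. ∎

### C.2 Proof of Lemma 3 for Ranked Credits

Keep the stage notation and the set $O$ from C.1. Put $A(u)=\{e_j:\zeta_j<u\}$ and $f(u)=\mathbb E\,F(A(u))$. The ranks are independent of the episode, so $f$ is a polynomial with
$$f(0)=0,\qquad f(1)=J,\qquad f'(u)=\sum_i\mathbb E\,F\big(e_i\mid A(u)\setminus\{e_i\}\big).$$
Conditioning on each $\zeta_i$ and integrating by parts,
$$V=\int_0^1\exp(u-1)f'(u)\,du=J-\int_0^1\exp(u-1)f(u)\,du.$$

Start a filtration from $(\xi,\zeta)$ and reveal the elements $e_i$ in increasing order of rank. The variables $\rho_ic_i\in[0,CB]$ are adapted in this order. Their $\mathbb Q$-conditional means are
$$\exp(\zeta_i-1)\sum_ey_i(e)F\big(e\mid A(\zeta_i)\big).$$
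Let $\mu$ be the $\mathbb P$-expectation of the sum of these means. By (A.1),
$$\begin{aligned}\mu&=\int_0^1\exp(u-1)\sum_i\mathbb E\,F\big(e_i^\circ\mid A(u)\setminus\{e_i\}\big)\,du\\&\ge\int_0^1\exp(u-1)\big(J^\circ-f(u)\big)\,du=(1-1/e)J^\circ-J+V.\end{aligned}$$
Call the last expression $\mu_0$. Since $V\le J$, we have $\mu_0\le J^\circ$. Lemma 2 and (A.2) give
$$W\ge(1-\epsilon)\mu-CB\kappa/\epsilon\ge\mu_0-\epsilon J^\circ-CB\kappa/\epsilon.$$
This implies the lemma with $(\alpha,\beta)=(1-1/e,1)$. ∎

### C.3 Proof of Lemma 4

Put $R=TCB\kappa/\delta$ and
$$\bar\rho_{i,t}=\sum_a\bar\pi^i(a\mid s_{i,t},h_{i,t})\rho_{i,t}(a)=\frac{q'_{i,t}(s_{i,t}\mid h_{i,t})}{q_{i,t}(s_{i,t}\mid h_{i,t})}.$$
Note that $\bar\rho_{i,1}=1$.

**Removing the network.** Let $\kappa_{i,t}$ be the relative entropy inside the second sum of Definition 2. By (B.1) and (A.2),
$$\sum_a\pi^i(a\mid o_{i,t})\rho_{i,t}(a)\le(1+\delta)\bar\rho_{i,t}+2C\kappa_{i,t}/\delta.$$
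We have $0\le\Psi_{i,t}\le TB$ and $\mathbb E\sum_{i,t}\kappa_{i,t}\le\kappa$. Inserting these bounds in (6) and exchanging the sums over rounds gives
$$\Gamma(q')\ge W(q')-(1+\delta)V+\sum_{\ell=2}^T\big(S_\ell-(1+\delta)S_\ell'\big)-2R, \tag{C.3}$$
where
$$S_\ell=\mathbb E\sum_ic_{i,\ell}\sum_{t<\ell}\rho_{i,t},\qquad S_\ell'=\mathbb E\sum_ic_{i,\ell}\sum_{t<\ell}\bar\rho_{i,t+1}.$$

**Cancelling the past.** Let $q^{(t)}\in\mathcal Q$ be the table that equals $q'$ through round $t$ and continues with the policy $\bar\pi$. Work under $\mathbb Q$ given $\xi$, and let $t<\ell$.

Reweighting agent $i$'s chain by $\rho_{i,t}$ gives $e_{i,t}$ the law $q'_{i,t}$. By (1), it therefore gives $s_{i,t+1}$ the state marginal of $q'_{i,t+1}$. Reweighting by $\bar\rho_{i,t+1}$ gives $s_{i,t+1}$ that same law. By the Markov property, both reweightings give $e_{i,\ell}$ the law $q^{(t)}_{i,\ell}$. Therefore
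$$\mathbb E_{\mathbb Q}[\rho_{i,t}\mid\xi,e_{i,\ell}]=\mathbb E_{\mathbb Q}[\bar\rho_{i,t+1}\mid\xi,e_{i,\ell}]=\frac{q^{(t)}_{i,\ell}(e_{i,\ell}\mid h_{i,\ell})}{q_{i,\ell}(e_{i,\ell}\mid h_{i,\ell})}. \tag{C.4}$$

Fix $\ell$. Start a filtration from $(\xi,\zeta,A_\ell)$, which determines every credit $c_{i,\ell}$, and reveal agent $i$'s trajectory through round $\ell$ at step $i$. The $i$-th summands of $S_\ell$ and $S'_\ell$ are adapted and lie in $[0,TCB]$.

By (C.4) and the conditional independence of the agents under $\mathbb Q$, these two summands have equal $\mathbb Q$-conditional means. The sum of those means over $i$ has $\mathbb P$-expectation
$$\mu_\ell=\sum_{t<\ell}W_\ell(q^{(t)}).$$
Lemma 2 and (A.2) give $S_\ell\ge(1-\delta)\mu_\ell-R$ and $S'_\ell\le(1+\delta)\mu_\ell+2R$. Hence
$$S_\ell-(1+\delta)S_\ell'\ge-4\delta\mu_\ell-5R.$$

Finally, $\sum_\ell\mu_\ell\le\sum_{t<T}W(q^{(t)})\le(T-1)W^{\max}$ and $V\le W^{\max}$. Substituting in (C.3) yields
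$$\Gamma(q')\ge W(q')-V-4\delta TW^{\max}-5TR.\qquad∎$$

## Appendix D. Proofs for Section 5

Summing Lemma 3 over the rounds gives
$$\beta(\alpha J^\circ-J)\le W(q^\circ)-V+4\epsilon(J^\circ+J)+6TCB\kappa/\epsilon.$$
Consequently, for any $E\ge0$,
$$W(q^\circ)-V\le4\epsilon J+E\quad\Longrightarrow\quad J\ge(\alpha-12\epsilon)J^\circ-E-6TCB\kappa/\epsilon. \tag{D.1}$$
Indeed, the conclusion is trivial if $J\ge J^\circ$. Otherwise, bound $J$ by $J^\circ$ in the error terms and use $\beta\ge1$. The summed inequality is linear, so (D.1) also holds for expected averages over episodes.

### D.1 Proof of Theorem 1

Let $q'\in\mathcal Q$ attain $W^{\max}$. By (2) and stationarity, $\Gamma(q'_\epsilon)\le0$. Also $W(q'_\epsilon)\ge(1-\epsilon)W^{\max}$. Lemma 4 with $\delta=\epsilon/(4T)$ gives
$$0\ge(1-2\epsilon)W^{\max}-V-20T^3CB\kappa/\epsilon.$$
Since $\epsilon\le1/4$, we have $(1-2\epsilon)^{-1}\le1+4\epsilon\le2$. Thus
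$$W(q^\circ)-V\le W^{\max}-V\le4\epsilon J+40T^3CB\kappa/\epsilon.$$
Now apply (D.1). ∎

### D.2 Proof of Theorem 2

Apply Lemma 4 to $q^\circ_\epsilon$ with $\delta=\epsilon/(4TC)$. Using $W^{\max}\le CJ$ and $V\le J$, we obtain for every policy (3)
$$(1-\epsilon)\big(W(q^\circ)-V\big)\le\Gamma(q^\circ_\epsilon)+2\epsilon J+20T^3C^2B\kappa/\epsilon. \tag{D.2}$$

The nonzero coordinates of $\nabla_\theta\log\pi^i(a_{i,t}\mid o_{i,t})$ are among the numbers
$$\frac{\mathbf 1\{a=a_{i,t}\}-\pi^i(a\mid o_{i,t})}{\theta_{i,t}(s_{i,t},a\mid h_{i,t})},$$
one for each action $a$. Its squared norm is therefore at most $2C^2$. Different pairs $(i,t)$ use disjoint coordinates. By (4),
$$\sum_{i,t}\Psi_{i,t}^2\le TB\sum_{i,t}\Psi_{i,t}\le T^2B\sum_\ell F_\ell(A_\ell). \tag{D.3}$$
So the conditional mean of $\|\hat g_k\|_2^2$ given the past is at most $2T^2C^2B\,J(\pi_k)$.

Let $\theta^\circ=q^\circ_\epsilon/r\in\Theta$. Projection does not increase the distance to $\theta^\circ$, so
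$$2\eta\langle\hat g_k,\theta^\circ-\theta_k\rangle\le\|\theta_k-\theta^\circ\|_2^2-\|\theta_{k+1}-\theta^\circ\|_2^2+\eta^2\|\hat g_k\|_2^2.$$
Sum over $k$, take expectations, and use $\|\theta_1-\theta^\circ\|_2^2\le N$. The expected average of $\Gamma(q^\circ_\epsilon)$ over the episodes is then at most
$$\frac N{2\eta K}+\eta T^2C^2B\bar J=\frac{T^2C^2BN}{2\epsilon K}+\epsilon\bar J.$$

Average (D.2) and divide by $1-\epsilon\ge3/4$. This bounds the expected average of $W(q^\circ)-V$ by
$$4\epsilon\bar J+\frac{27\,T^3C^2B}{\epsilon}\Big(\bar\kappa+\frac NK\Big).$$
The averaged form of (D.1) proves the theorem. By Jensen's inequality, the second-moment bound also holds for the conditional mean of $\hat g_k$, which proves the last claim. ∎

### D.3 Proofs of the Corollaries

For Corollary 1, we have $N=O(n)$. Choose a constant $K$ for which the term containing $N/K$ in Theorem 2 is at most $\epsilon J^\star/2$. The term containing $\bar\kappa$ is $o(J^\star)$. ∎

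For Corollary 2, add and subtract $\langle v,\nabla_\vartheta\log\pi^i_\vartheta\rangle$ in (6). The Cauchy–Schwarz inequality and (D.3) give
$$\Gamma(q^\circ_\epsilon)\le\langle v,g\rangle+\sqrt{T^2BJ\,\mathcal E(v)}\le\|v\|_2\|g\|_2+\epsilon J+\frac{T^2B\,\mathcal E(v)}{4\epsilon}.$$
Insert this in (D.2), divide by $1-\epsilon\ge3/4$, and apply (D.1). ∎

## Appendix E. Proofs for Section 6

In both instances, round 1 has zero utility and no broadcast. Wherever no choice is described, an agent has a single action.

### E.1 Proof of Theorem 3

**Instance.** There are $n$ workers, a leader and a follower.

- In round 1, each worker has $m$ actions. One sends it *out*, and the others keep it *home*. In round 2, a worker that is out covers a private task of weight $w=n^{-3/4}$.
- Two further tasks, $\mathsf L$ and $\mathsf R$, have weight 1. In round 2, the leader's state is uniform on $\{\mathsf L,\mathsf R\}$, and it covers that task.
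- In round 2, the follower chooses one of $\mathsf L,\mathsf R$ to cover.

Let $S$ be the number of workers that are out, and let $\tau=\lceil2n/m\rceil$. The broadcast is the bit
$$z=\mathbf 1\big\{S+\tau\,\mathbf 1\{\text{leader at }\mathsf R\}\ge\tau\big\}.$$
The follower's view in round 2 is $z$. All other views are trivial. Sending every worker out shows that $J^\star\ge nw=n^{1/4}$.

**Objective.** Let $x_i$ be the probability that worker $i$ goes out, and let $p=\Pr(S<\tau)$. For the follower, put
$$y_0=\pi(\mathsf R\mid z=0),\qquad y_1=\pi(\mathsf L\mid z=1),\qquad\Delta=y_0+y_1-1.$$
The follower and the leader cover different tasks with probability
$$\tfrac p2y_0+\tfrac12y_1+\tfrac{1-p}2(1-y_1)=\tfrac12+\tfrac{p\Delta}2.$$
Hence $J=\tfrac32+w\sum_ix_i+p\Delta/2$. When all $x_i$ equal $x$,
$$\frac{\partial J}{\partial y_0}=\frac{\partial J}{\partial y_1}=\frac p2,\qquad\frac{\partial J}{\partial x_i}=w-\frac\Delta2\Pr\big(\mathrm{Bin}(n-1,x)=\tau-1\big). \tag{E.1}$$

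**Updates.** Each method preserves the symmetry among the workers and among their $m-1$ home actions. Write $\sigma=\partial J/\partial x_i$.

In method 1, the symmetric tables of a worker form a segment parametrized affinely by $x$. Its direction vector $v$ satisfies $\|v\|_2\ge1$. The projection of a symmetric vector is symmetric, so $x$ becomes $x+\eta\sigma/\|v\|_2^2$, clipped to its feasible interval.

In methods 2 and 3, the log-odds of $x$ change by $\eta\frac m{m-1}x(1-x)\sigma$ and by $\eta\sigma$, respectively.

In all three methods, therefore, $x$ does not increase when $\sigma\le0$, and it increases by at most $\eta\sigma$ otherwise.

The same formulas for the follower show that $y_0$ and $y_1$ never decrease, because their derivatives in (E.1) are nonnegative. At the uniform policy, Markov's inequality gives $p\ge1/2$. The first step thus raises $y_0$ by a positive amount bounded below independently of $n$. Consequently $\Delta\ge0$ always, and $\Delta\ge\Delta_0>0$ after the first step, where $\Delta_0$ does not depend on $n$.

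**Trap.** Put $x^*=(\tau-1)/(n-1)$, which tends to $2/m\in(0,1)$, and let $\mathcal X=[x^*-n^{-1/2},x^*]$. By the de Moivre–Laplace local limit theorem, there is $c_m>0$ such that the binomial probability in (E.1) is at least $c_mn^{-1/2}$ for all $x\in\mathcal X$ and all large $n$. After the first step, therefore,
$$\sigma\le n^{-3/4}-\tfrac12\Delta_0c_mn^{-1/2}<0\qquad\text{on }\mathcal X.$$

For large $n$, the initial value $x=1/m$ lies below $\mathcal X$. One step raises $x$ by at most $\eta n^{-3/4}<n^{-1/2}$, so $x$ cannot jump over $\mathcal X$. It also cannot increase from a point of $\mathcal X$. Thus $x\le x^*$ at every iteration, and for large $n$,
$$\frac{J(\pi_k)}{J^\star}\le\frac{2+n^{1/4}x^*}{n^{1/4}}\le\frac3m.\qquad∎$$

### E.2 Proof of Theorem 4

**Instance.** Take $G$ disjoint copies of the following group of $m$ workers and two guards.

- In round 1, worker $j$ stays home or goes out. In round 2, it covers a private task of weight $1/m$ if it is home, and a task $\mathsf T_j$ of weight 1 if it is out.
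- The group has a patrol region $\{0,1\}^m$ of total weight 16, spread uniformly.
- In round 2, each guard chooses an index $j\in[m]$. With index $j$, the first guard covers $\{v:v_j=0\}$ and $\mathsf T_j$, while the second guard covers $\{v:v_j=1\}$.

For each group independently, the broadcast names a uniformly random worker that is out. If none is out, it names a uniformly random worker. Guards view their own group's index, and workers have trivial views. Here $r\equiv1$, $B=9$ and $d=m+1$. Sending all workers out gives $J^\star\ge mG$.

**Policy.** Each worker goes out with probability $1/C$. Each guard chooses every index other than the broadcast one with probability $1/C$, and follows the broadcast otherwise. This table lies in $\mathcal Q_C$.

**Stationarity.** Every agent makes one nontrivial decision, from a deterministic local state. By (6), $\Gamma(q')$ is a sum, over agents and their views $h$ at that decision, of the terms
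$$\Pr(h)\sum_a\big(q'(a\mid h)-q(a\mid h)\big)\,\mathbb E[\Psi\mid h,a].$$
At each decision, all actions except one sit at the floor $1/C$. So it suffices to check that the remaining action has the largest conditional return.

A guard's credit from the patrol region is 8 if the two indices agree and 4 otherwise. Its partner follows the broadcast with probability at least $1-m/C\ge3/4$. Following therefore earns at least $4+3=7$ in expectation. Any other index earns at most $4+1+1=6$, including the possible credit from $\mathsf T_j$.

A worker earns $1/m$ at home. If worker $j$ goes out, its credit is zero unless the first guard misses $\mathsf T_j$. That requires either another worker of the group to be out or the guard to disobey the broadcast. The expected credit for going out is thus at most $2m/C\le1/m$. The policy is stationary.

**Value and information.** In expectation, a group earns at most 16 from the patrol region, 1 from the first guard's task, 1 from the private tasks, and $m/C\le1$ from workers that are out. Hence $J(\pi)\le19G$.

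Mutual information is at most the expected relative entropy of the channel from any fixed law on its outputs. Take the uniform law on $[m]^G$. A group contributes zero when no worker is out, and at most $\log m$ otherwise. Some worker of the group is out with probability at most $m/C$. Therefore $\kappa(\pi)\le mG\log m/C$. ∎
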